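\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbb{I}}
\DeclareMathOperator{\Cov}{Cov}
\allowdisplaybreaks

\begin{document}
\title{Project selection with partially verifiable information\\ and an unknown distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A principal selects one of $N$ projects on the advice of a biased agent who can understate profits but cannot overstate them. We ask what she can achieve without knowing the distribution of the projects. Consider first deterministic mechanisms and payoffs with a continuous positive density on a rectangle. With finitely many candidate distributions, the least expected loss has order $N^{-1/(2h)}$, where $h$ is the length of the longest stochastic dominance chain among them with strictly increasing maximal profits. When profits share an additive shock with a continuous density $g$ on a compact interval, the least loss is $(1+o(1))(\int\sqrt g)^2/\log N$. It is attained by giving identical projects different cutoffs. If the agent's payoffs are exponential and independent of profits, lotteries halve this constant and can do no better. We also prove an exact bound for every $N$, for deterministic mechanisms and agent payoffs independent of profits. The principal's gain over random choice, integrated along a natural exponential family with open parameter set, is at most $\frac12+\dots+\frac1N$, with equality precisely for mechanisms with nontrivial cutoffs.
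\end{abstract}

\section{Introduction}

Suppose a funder must back one of $N$ proposals and relies on an expert who has his own favorites. The expert can document a proposal's strengths or keep quiet about them, but he cannot invent them. Goel and Hann-Caruthers \cite{GH} introduced this \emph{no-overselling} model and showed that it gives the funder considerable power, even without transfers. She can name a default project, announce a cutoff, and let the expert take either the default or any project shown to clear the cutoff. With uniform payoffs and the right cutoff, her expected loss is about $N^{-1/2}$.

To set that cutoff, she has to know how good the best proposals are likely to be. A principal who needs an expert to assess individual projects will often be unsure of this too. At first sight the difficulty seems minor. With $N$ projects she has a large sample, and she could judge each project against the others. But the sample reaches her through the agent. If the standard falls when the other projects look weak, he will make them look weak.

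In this paper, we find what the principal can achieve when the distribution of projects depends on a state that she does not observe. The basic obstacle is that a standard offered in a bad state remains available in every better state. She cannot withdraw it. She can only dilute it, by admitting many more projects under a higher standard, so that the agent's favorite is probably one of those. Each round of dilution multiplies the number of projects that she needs.

First, we turn this into an exact budget constraint (Theorem \ref{thm:budget}). Let the agent's payoffs be independent of profits, and let the profit distribution move along a natural exponential family with open parameter set. For every $N$ and every truthful deterministic mechanism, the principal's gain over random choice integrates to at most $H_N-1$, where $H_N=1+\frac12+\dots+\frac1N$. Equality holds exactly for cutoff mechanisms with nontrivial cutoffs. Moving the cutoffs reallocates a fixed total across states, and every other mechanism wastes some of it.

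Next, we solve the principal's problem for large $N$ when payoffs have a continuous positive density on a rectangle. Here the two parties' payoffs may be correlated. The least expected loss of a deterministic mechanism is as follows (Theorems \ref{thm:finite} and \ref{thm:shock}).
\begin{center}
\begin{tabular}{ll}
\hline
The principal's uncertainty & Least expected loss\\
\hline
None & order $N^{-1/2}$\\
Finitely many states, of height $h$ & order $N^{-1/(2h)}$\\
A bounded common shock with continuous density $g$ & $(1+o(1))\,(\int\sqrt g)^2/\log N$\\
\hline
\end{tabular}
\end{center}
The height is the length of the longest chain of states that is ordered by stochastic dominance and has strictly increasing maximal profits. Thus uncertainty among states that cannot imitate one another does not affect the rate. A continuously distributed common shock, however small, makes the number of projects needed for a given accuracy exponential instead of quadratic.

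Under a common shock, the optimal loss is attained by a \emph{ladder} of cutoffs. If the best possible profit is uniform on $[0,1]$, project $j$ faces a cutoff of about $\log j/\log N$. Unequal treatment is necessary: a deterministic mechanism that treats the non-default projects symmetrically has a loss bounded away from zero. When the agent's payoffs are exponential and independent of profits, we also solve the problem over all lottery mechanisms. Lotteries improve the leading constant by exactly a factor of two (Theorem \ref{thm:lottery}).

Finally, with unbounded profits the loss need not vanish even in relative terms. Suppose that profits are exponential with an unknown scale and independent of the agent's payoffs. If the prior on the scale has a single-peaked revenue curve, the principal's limiting share of the first best equals the share of surplus captured by a monopolist facing that prior (Theorem \ref{thm:scale}).

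\subsection{Related literature}

The closest work is \cite{GH}, which builds on the partial verification framework of Green and Laffont \cite{GL}. We take from it the model and the characterization of truthful deterministic mechanisms. It assumes a known distribution, solves the case of two projects, and finds the best cutoff mechanism for $N$ projects with uniform payoffs. It also conjectures that cutoffs are optimal for every $N$. Theorem \ref{thm:budget} proves a version of that statement for independent preferences in which performance is integrated over states. We do not settle the conjecture for a single known distribution.

In Armstrong and Vickers \cite{AV} and Kleinberg and Kleinberg \cite{KK}, the agent can conceal projects and the principal knows their distribution. Guo and Shmaya \cite{GS} replace the prior by minimax regret. Gan and Li \cite{GanLi} develop a general theory in which incentive compatibility amounts to monotonicity of the agent's promised utility. In these models, both parties' payoffs from a disclosed project are observed. Here the agent's payoffs stay private, so his whole menu must be monotone.

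Hajiaghayi and Shin \cite{HS} note that in the standard delegation model with one agent, no prior-independent mechanism approximates the first best in the worst case. Positive results have come from competition among agents \cite{HRS} and from repetition \cite{HMRS}. We keep one agent and one decision, restrict the distributions, and identify the cost of not knowing which one applies. Our conclusions differ from those for several agents, where comparisons filter out common shocks \cite{Holm} and correlation helps the designer \cite{CM}. Winter \cite{Winter} obtains unequal treatment of identical agents for a different reason, namely coordination.

Several tools are borrowed. Lemma \ref{lem:rent} uses the fact that choice probabilities are derivatives of expected utility \cite{McF}, and for deterministic mechanisms it produces the harmonic potential familiar from congestion games \cite{Ros}. Differentiating a monotone quantity along a family of product measures is the idea behind Russo's formula \cite{Russo}. The proof of Theorem \ref{thm:scale} ends with the virtual value calculation of Myerson \cite{Mye}. The functional $(\int\sqrt g)^2$ also governs optimal scalar quantization \cite{GrafL}.

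Section 2 sets out the model and Section 3 derives the budget constraint. Section 4 treats bounded profits and Section 5 treats an unknown scale. Section 6 collects remarks and Section 7 concludes. The longer proofs are in the appendix.

\section{Model}

A principal must choose one project from $[N]=\{1,\dots,N\}$, where $N\ge2$. Project $i$ gives her a profit $p_i$ and gives the agent a payoff $a_i$. Both maximize expected payoffs. A state $\theta$ is drawn from a prior, and given $\theta$ the pairs $(p_i,a_i)$ are i.i.d.\ with distribution $F_\theta$. The agent observes $(p,a)$. The principal knows the prior and the family $(F_\theta)$, but observes neither $\theta$ nor $(p,a)$.

The agent can send any report $(\pi,\alpha)\in\R^N\times\R^N$ with $\pi\le p$ coordinatewise. The principal commits to a \emph{mechanism}, a Borel map $d$ from reports to probability vectors on $[N]$. It is \emph{deterministic} if every $d(\pi,\alpha)$ is a point mass. We say \emph{lottery mechanism} to stress that this is not required. The report sets satisfy the nested range condition of \cite{GL}, so it suffices to consider truthful mechanisms.

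\begin{definition}
A mechanism $d$ is \emph{truthful} if $a\cdot d(p,a)\ge a\cdot d(\pi,\alpha)$ for all $p,a,\alpha$ and all $\pi\le p$.
\end{definition}

The words increasing and decreasing are used in the weak sense. We rely on the following result.

\medskip
\noindent\textbf{Table characterization} (\cite[Theorem 1]{GH}). \emph{A deterministic mechanism is truthful if and only if there are nonempty sets $f(p)\subseteq[N]$, increasing in $p$, such that it always selects a maximizer of $a_i$ over $i\in f(p)$.}
\medskip

The set $f(p)$ is called the \emph{table}. If $f(p^0)$ is a table of least size, then $f(p^0)=f(\min\{p,p^0\})\subseteq f(p)$ for every $p$. So some project is always on the table. We label it $N$ and call it the \emph{default}.

\begin{definition}
A truthful deterministic mechanism is a \emph{cutoff mechanism} if for each $i<N$ there is a set $C_i$ such that $i\in f(p)$ exactly when $p_i\in C_i$. Each $C_i$ is then empty, all of $\R$, or an open or closed upper half-line.
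\end{definition}

We say that \emph{preferences are independent} if the $a_i$ are i.i.d., atomless and independent of $(\theta,p)$. In that case the agent's choice from a table is uniform.

We write $H_k=\sum_{j=1}^k1/j$, with $H_0=0$. We often use the \emph{covariance inequality}: two increasing functions of one random variable have nonnegative covariance. If one of them is strictly increasing, the covariance vanishes only when the other is almost surely constant.

\section{A budget constraint on truthful mechanisms}

Throughout this section, preferences are independent. Let $y_i(p)=\E_a[d_i(p,a)]$ be the probability that project $i$ is selected at the profit vector $p$. The following lemma says that raising this probability requires raising a bounded rent by at least as much.

\begin{lemma}\label{lem:rent}
Let $d$ be truthful. Suppose that $d$ is deterministic or that the $a_i$ are standard exponential. Then there is a function $R:\R^N\to[0,H_N-1]$ such that $R$ and $R-y_1,\dots,R-y_N$ are all increasing.
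\end{lemma}

\begin{proof}
For deterministic $d$, the function $y$ does not depend on the distribution of the $a_i$. So we may take them to be exponential in both cases. Let $U(p,a)=a\cdot d(p,a)$ and
\[
R(p)=\E_a[U(p,a)]-1 .
\]
By truthfulness, $U(p,a)=\max_{\pi\le p,\,\alpha}a\cdot d(\pi,\alpha)$. Hence $U$ is increasing in $p$ and convex in $a$, and $d(p,a)$ is its gradient in $a$ almost everywhere. Since $a\cdot d(p,0)\le U(p,a)\le\max_ia_i$, we have $0\le R\le H_N-1$. Integration by parts against the density $e^{-a_i}$ gives
\[
y_i(p)=\E_a[U(p,a)]-\E_a[U(p,(0,a_{-i}))].
\]
Thus $R-y_i=\E_a[U(p,(0,a_{-i}))]-1$, which is increasing in $p$.
\end{proof}

For a deterministic mechanism, these formulas read
\begin{equation}\label{eq:harmonic}
R(p)=H_{|f(p)|}-1,\qquad R(p)-y_i(p)=H_{|f(p)\setminus\{i\}|}-1 .
\end{equation}

Now let $\nu$ be any nondegenerate distribution on $\R$ for which $\Theta=\{\theta:\int e^{\theta z}\nu(dz)<\infty\}$ is open. In state $\theta\in\Theta$, let each profit have the distribution
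\[
\nu_\theta(dz)=\frac{e^{\theta z}\,\nu(dz)}{\int e^{\theta z'}\,\nu(dz')}.
\]
This covers normal profits with unknown mean, exponential profits with unknown scale, and the tilts of every nondegenerate bounded distribution. The principal's \emph{gain} over random choice is
\[
\Delta(\theta)=\E_\theta[p\cdot d(p,a)]-\E_\theta[p_1].
\]

\begin{theorem}\label{thm:budget}
Let preferences be independent and let $d$ be truthful and deterministic. Then
\[
\int_\Theta\max\{\Delta(\theta),0\}\,d\theta\le H_N-1 .
\]
Moreover, $\int_\Theta\Delta=H_N-1$ if and only if the table agrees $\nu^N$-almost everywhere with that of a cutoff mechanism with $0<\nu(C_i)<1$ for all $i<N$. If the $a_i$ are standard exponential, the inequality holds for all truthful lottery mechanisms.
\end{theorem}

\begin{proof}
Let $r(\theta)=\E_\theta[R(p)]$. Differentiating the density, and using $\sum_iy_i=1$, we get
\[
r'(\theta)=\sum_i\Cov_\theta(p_i,R),\qquad \Delta(\theta)=\sum_i\Cov_\theta(p_i,y_i).
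\]
Apply the covariance inequality to $R$ and to $R-y_i$, conditionally on $p_{-i}$. This gives
\begin{equation}\label{eq:local}
r'(\theta)\ge\max\{\Delta(\theta),0\}.
\end{equation}
The bound follows because $0\le r\le H_N-1$.

Suppose that $d$ is deterministic and $\int\Delta=H_N-1$. Then $r'(\theta)=\Delta(\theta)$ for some $\theta$, so $\Cov_\theta(p_i,R-y_i)=0$ for every $i$. By \eqref{eq:harmonic} and monotonicity, resampling $p_i$ almost surely leaves $f(p)\setminus\{i\}$ unchanged. Resample the coordinates other than $j$ one at a time. We find that $\ind\{j\in f(p)\}$ is almost surely equal to its conditional expectation given $p_j$, which is increasing in $p_j$. As $\nu_\theta$ and $\nu$ have the same null sets, $f$ agrees almost everywhere with a cutoff table.

Conversely, for a cutoff mechanism $f(p)\setminus\{i\}$ does not depend on $p_i$, so $\Delta=r'$ everywhere. Thus $\int\Delta=H_N-1$ exactly when every $\nu_\theta(C_i)$, $i<N$, runs from $0$ to $1$ as $\theta$ crosses $\Theta$. This requires $0<\nu(C_i)<1$. To see that the condition suffices, let $c$ be the endpoint of $C_i$ and write
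\[
\frac{1-\nu_\theta(C_i)}{\nu_\theta(C_i)}=\frac{\int_{\R\setminus C_i}e^{\theta(z-c)}\nu(dz)}{\int_{C_i}e^{\theta(z-c)}\nu(dz)} .
\]
For $\theta\ge0$, the numerator is at most $1$ and the denominator is at least $\nu(C_i)$. Let $\theta\uparrow\sup\Theta$. If $\sup\Theta<\infty$, the denominator diverges because $\Theta$ is open. If $\sup\Theta=\infty$, the numerator tends to $0$ when $c\in C_i$, and the denominator diverges when $c\notin C_i$. Hence $\nu_\theta(C_i)\to1$. The lower end of $\Theta$ is symmetric.
\end{proof}

In particular, no truthful deterministic mechanism dominates one of these cutoff mechanisms across the family. Since $\Delta$ is continuous, doing better in one state means doing worse in another.

\begin{corollary}
Fix $N$ and let preferences be independent. Let $p_i=\theta+\varepsilon_i$ with independent $\varepsilon_i\sim\mathcal N(0,1)$ and $\theta\sim\mathcal N(0,\sigma^2)$. Every truthful deterministic mechanism has expected gain at most $(H_N-1)/(\sigma\sqrt{2\pi})$. As $\sigma\to\infty$, any fixed cutoff mechanism with finite cutoffs attains a fraction $1-o(1)$ of this bound.
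\end{corollary}

\begin{proof}
The expected gain is $(\sigma\sqrt{2\pi})^{-1}\int e^{-\theta^2/2\sigma^2}\Delta(\theta)\,d\theta$. Apply Theorem \ref{thm:budget}. For cutoffs, $\Delta=r'\ge0$, so monotone convergence gives the limit.
\end{proof}

\section{Maximizing expected profit with bounded profits}

We now allow the agent's payoff from a project to be correlated with its profit.

\begin{definition}
A distribution of $(p_i,a_i)$ is \emph{regular} if it is supported on a rectangle $[\beta',\beta]\times[0,1]$ and has a continuous, strictly positive density there.
\end{definition}

A deterministic mechanism uses only the agent's ranking. So our results for such mechanisms also cover any independent preferences, as long as profits have a continuous positive density on a compact interval.

Let $\beta_\theta$ be the largest possible profit in state $\theta$. We call $x_i=\beta_\theta-p_i$ the \emph{shortfall} of project $i$. The \emph{loss} of a mechanism in state $\theta$ is
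\[
\ell(\theta)=\E_\theta[x\cdot d(p,a)] .
\]
Maximizing expected profit is the same as minimizing $\E[\ell(\theta)]$. A principal who observed $p$ would lose only $O(1/N)$. In what follows, constants may depend on the distributions and the prior, but not on $N$ or the mechanism.

The next lemma says that the agent's choice is nearly uniform among projects with small shortfalls.

\begin{lemma}\label{lem:choice}
For each regular distribution there is a continuous function $b\ge1$ of the shortfall, with $b(0)=1$, that has the following property. Fix a nonempty $S\subseteq[N]$, and let $y_i$ be the probability, given $x$, that $i$ is the agent's favorite in $S$. Then for some $Z=Z(S,x)>0$,
\[
Z/b(x_i)\le y_i\le Z\,b(x_i)\qquad\text{for all }i\in S.
\]
In particular, $1/(B|S|)\le y_i\le B/|S|$, where $B=(\max b)^2$.
\end{lemma}

\begin{proof}
Let $\psi(\cdot|z)$ and $\Psi(\cdot|z)$ be the density and distribution function of $a_i$ given $x_i=z$. Then
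\[
y_i=\int_0^1\frac{\psi(s|x_i)}{\Psi(s|x_i)}\prod_{j\in S}\Psi(s|x_j)\,ds .
\]
Let $Z$ be the same integral with the first factor replaced by $\psi(s|0)/\Psi(s|0)$. Let $\sqrt{b(z)}$ be the largest value, over $s$, of $\psi(s|z)/\psi(s|0)$ and its reciprocal. This number also bounds $\Psi(s|z)/\Psi(s|0)$ and its reciprocal, which gives the first claim. The second follows from $\sum_{i\in S}y_i=1$.
\end{proof}

\subsection{Finitely many states}

Write $\theta'\preceq\theta$ if the profit distribution in state $\theta$ first-order stochastically dominates the one in state $\theta'$.

\begin{definition}
The \emph{height} of a finite set of states is the largest $h$ for which there are states $\theta_1\preceq\dots\preceq\theta_h$ with $\beta_{\theta_1}<\dots<\beta_{\theta_h}$.
\end{definition}

\begin{theorem}\label{thm:finite}
Suppose there are finitely many states, each with positive probability and a regular distribution. Let $h$ be their height and let $m$ be the number of distinct values of $\beta_\theta$. Up to constant factors, the least expected loss is $N^{-1/(2h)}$ among truthful deterministic mechanisms and $N^{-1/(2m)}$ among cutoff mechanisms.
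\end{theorem}

For example, let $\theta\in\{1,2,3\}$. If profits are uniform on $[0,\theta]$, the best rate is $N^{-1/6}$. If they are uniform on $[-\theta,\theta]$, no state dominates another and the best rate is $N^{-1/2}$, although cutoffs still achieve only $N^{-1/6}$. In the second case, the agent can prove that the best projects are modest by proving that the worst ones are not very bad.

The exponent comes from a count. To lose at most $\ell$ in some state, the principal needs about $1/\ell$ excellent projects on the table for each poor one. Only a fraction of about $\ell$ of the projects are excellent. So she must be prepared to admit about $1/\ell^2$ projects for each poor one. In the next state of the chain, a constant fraction of these qualify while being poor by the new standard. Starting from the default and repeating $h$ times gives $N\gtrsim\ell^{-2h}$. The appendix proves this for arbitrary tables and constructs a matching mechanism.

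\subsection{A common shock}

Now suppose that
\[
p_i=\theta-x_i ,
\]
where the pairs $(x_i,a_i)$ are i.i.d., are independent of $\theta$, and have a continuous positive density on $[0,1]^2$. The shock $\theta$ has a continuous density $g$ on a compact interval $I=[\theta_0,\theta_1]$. Call a truthful deterministic mechanism \emph{symmetric} if permuting the profits of projects $1,\dots,N-1$ permutes the table in the same way.

\begin{theorem}\label{thm:shock}
In this model, the least expected loss of a truthful deterministic mechanism is
\[
(1+o(1))\,\frac{\left(\int_I\sqrt{g(\theta)}\,d\theta\right)^2}{\log N},
\]
and cutoff mechanisms attain this asymptotic value. More precisely:
\begin{enumerate}[label=(\alph*)]
\item Uniformly over truthful deterministic mechanisms,
\[
\int_I\frac{d\theta}{\ell(\theta)}\le(1+o(1))\log N .
\]
\item Let $\rho$ be continuous and positive on $I$, with $\int_I\rho<1$. There are cutoffs, depending only on $N$ and $\rho$, under which
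\[
\ell(\theta)\le\frac{1+o(1)}{\rho(\theta)\log N}\qquad\text{uniformly in }\theta\in I .
\]
\item For large $N$, the expected loss of every symmetric mechanism exceeds a fixed positive constant.
\end{enumerate}
\end{theorem}

Parts (a) and (b) say that the principal has $\log N$ units of precision, which she can spread over the states as she likes. They imply the formula. Indeed, $(\int\sqrt g)^2\le\int g\ell\cdot\int1/\ell$ by the Cauchy--Schwarz inequality, so (a) gives the lower bound. For the upper bound, use (b) with $\rho=(1-\epsilon)(\sqrt g+\epsilon)/\int_I(\sqrt g+\epsilon)$ and let $\epsilon\to0$. The constant does not depend on the distribution of $(x_i,a_i)$. In particular, within this class it does not depend on how well the two parties' interests are aligned.

The cutoffs in (b) are explicit. Extend $\rho$ continuously to $\R$, making it constant on each side of $I$. Put $\gamma=\frac12(1-\int_I\rho)$ and
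\begin{equation}\label{eq:ladder}
\kappa(c)=\gamma+\int_{\theta_0}^c\rho,\qquad c_j=\kappa^{-1}\!\left(\frac{\log j}{\log N}\right)\quad(j<N).
\end{equation}
The \emph{ladder} puts project $j$ on the table when $p_j\ge c_j$.

The main work is in (a), where the table may depend on the profits in any monotone way. We fix the shortfalls, raise $\theta$, and follow the total shortfall of the projects on the table, suitably truncated. The expected logarithm of this total grows at a rate of at least about $1/\ell(\theta)$, and it has room to grow by only $\log N+O(1)$. The proof is in the appendix.

Taking $\rho$ constant gives a result for a principal who has no prior on $\theta$.

\begin{corollary}
In the common shock model, the least value of $\sup_{\theta\in I}\ell(\theta)$ over truthful deterministic mechanisms is $(\theta_1-\theta_0+o(1))/\log N$.
\end{corollary}

\subsection{Lotteries}

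Announcing a randomly drawn deterministic mechanism cannot lower the least expected loss. Offering the agent a menu of lotteries can. Its value depends on his cardinal payoffs, so we specify their distribution.

\begin{theorem}\label{thm:lottery}
Let $p_i=\theta-x_i$, with $\theta$ and the $x_i$ as above. Let preferences be independent, with standard exponential $a_i$. The least expected loss of a truthful lottery mechanism is
\[
\left(\frac12+o(1)\right)\frac{\left(\int_I\sqrt{g(\theta)}\,d\theta\right)^2}{\log N}.
\]
\end{theorem}

Under the ladder, the agent's idiosyncratic tastes spread his choice over many cutoff levels. The optimal lottery mechanism makes him name a shortlist of projects that all clear one level, and draws from it at random. His tastes then average out, and he almost always chooses close to the level at which the most projects qualify. The lower bound comes from Lemma \ref{lem:rent}. Both proofs are in the appendix.

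\section{Maximizing expected profit with an unknown scale}

Suppose now that $p_i=\theta z_i$, where the $z_i$ are i.i.d.\ standard exponential and independent of $\theta>0$. The first-best expected profit is $\E[\theta]H_N$. A principal who knew $\theta$ would obtain nearly all of it for large $N$, using a cutoff slightly below $\theta\log N$.

\begin{theorem}\label{thm:scale}
Let preferences be independent. Let $\theta$ have distribution function $G$, density $g$ and finite mean. Suppose that $c(1-G(c))$ is increasing up to some $c^*$ and decreasing afterwards, and let $\Pi=c^*(1-G(c^*))$. The largest expected profit of a truthful deterministic mechanism is $(\Pi+o(1))\log N$, and the common cutoff $c^*\log N$ attains this asymptotic value. If the $a_i$ are standard exponential, the same holds among truthful lottery mechanisms.
\end{theorem}

\begin{proof}
As in Lemma \ref{lem:rent}, we may take the $a_i$ to be exponential. Let $v(\theta)$ be the expected profit in state $\theta$, and let $r(\theta)=\E_\theta[R(p)]$. Up to an additive constant, the natural parameter of the family is $-1/\theta$. So \eqref{eq:local} gives $\theta^2r'(\theta)\ge v(\theta)-\theta$.

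Put $q(\theta)=r(\theta)+v(\theta)/\theta$. Then
\[
0\le q(\theta)\le\E_\theta[(a+z)\cdot d(p,a)]\le M,\qquad\text{where }M=\E\max_i(a_i+z_i).
\]
Jensen's inequality gives $e^{sM}\le N(1-s)^{-2}$ for every $s\in(0,1)$. Hence $M\le(1+o(1))\log N$.

Next, $(\theta r)'=r+\theta r'\ge q-1$, and $\theta r(\theta)\to0$ as $\theta\to0$. Therefore
\[
v(\theta)=\theta q(\theta)-\theta r(\theta)\le\theta q(\theta)-\int_0^\theta q+\theta .
\]
Taking expectations,
\[
\E[v(\theta)]\le\int_0^\infty q(\theta)\bigl[\theta g(\theta)-(1-G(\theta))\bigr]\,d\theta+\E[\theta]\le M\Pi+\E[\theta].
\]
The last step holds because the bracket is minus the derivative of $\theta(1-G(\theta))$, so its positive part integrates to $\Pi$.

Under the common cutoff $c^*\log N$, each non-default project qualifies with probability $N^{-c^*/\theta}$. If $\theta>c^*$, the number that qualify tends to infinity in probability. The selected project then has profit at least $c^*\log N$ with probability tending to one. Since profits are nonnegative, the expected profit is at least $(\Pi-o(1))\log N$.
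\end{proof}

The number $\Pi$ is the revenue of a monopolist whose buyer has value $\theta$. The principal in effect sells discretion, and the cutoff is its posted price. If $\theta$ is uniform on $[0,1]$, her share of the first best tends to one half.

\section{Remarks}

\begin{enumerate}[leftmargin=*]
\item \textbf{How much evidence is needed.} A cutoff mechanism can be run by checking only the project that the agent proposes. Theorems \ref{thm:shock} and \ref{thm:scale} show that in their settings, a deterministic mechanism gains nothing to leading order from checking the other $N-1$ projects. With finitely many regular states, Theorem \ref{thm:finite} shows that going beyond cutoffs improves the rate exactly when $h<m$.

\item \textbf{Normal preferences.} The order $1/\log N$ in Theorem \ref{thm:lottery} remains optimal when the $a_i$ are standard normal. Let $a^*=\max_j|a_j|$ and define $R(p)=\E_a[a^*(U(p,a)+a^*)]$. This function is increasing and lies between $0$ and $2\E[(a^*)^2]=O(\log N)$. Gaussian integration by parts gives $y_i=\E_a[a_iU]$. So $R-y_i$ equals $\E_a[(a^*-a_i)U]$ plus a constant, and is increasing. The lower bound argument for Theorem \ref{thm:lottery} then applies with a different constant, and the ladder gives the upper bound. We do not determine the sharp constant in this case, or the value of lotteries under general preferences.
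\end{enumerate}

\section{Conclusion}

When an agent can hide good news, he also controls the benchmark against which his recommendation is judged. We have measured what this costs a principal who does not know the distribution of projects. For regular payoffs and deterministic mechanisms, the exponent of her loss with finitely many states is set by their height. A continuously distributed common shock makes the loss logarithmic, and her asymptotically best response is to hold identical projects to different standards.

\appendix
\section{Proofs for Section 4 (Bounded profits)}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
\emph{Lower bound.} Let $\ell=\max_\theta\ell(\theta)$. This is at most a constant times the expected loss. Take a chain $\theta_1\preceq\dots\preceq\theta_h$ with maximal profits $\beta_1<\dots<\beta_h$.

We couple the states. Let $u_1,\dots,u_N$ be i.i.d.\ uniform on $[0,1]$. Let $p_i^s$ be the profit level that is exceeded with probability $u_i$ in state $\theta_s$, so that a small $u_i$ means a high profit. Then $p^1\le\dots\le p^h$. Write $S_s=f(p^s)$. The profit densities are bounded, so by Lemma \ref{lem:choice} there is a constant $C$ with
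\begin{equation}\label{eq:avg}
\E\Bigl[\frac1{|S_s|}\sum_{i\in S_s}u_i\Bigr]\le C\ell\qquad\text{for all }s .
\end{equation}

Choose $v\in(0,1)$ such that $u_i\le v$ implies $p_i^{s+1}\ge\beta_s$ for all $s<h$. Define the pool
\[
P_s=\{i:\ u_i\le v\text{ and }i\in f(\beta_s,p^s_{-i})\},
\]
where $(\beta_s,p_{-i}^s)$ is $p^s$ with its $i$th coordinate replaced by $\beta_s$. By monotonicity of $f$,
\begin{equation}\label{eq:pool}
\{i\in S_s:u_i\le v\}\subseteq P_s,\qquad\text{and}\qquad P_s\subseteq S_{s+1}\text{ for }s<h .
\end{equation}
Given $u_{-i}$, the event $i\in P_s$ is either impossible or equal to $\{u_i\le v\}$. Also, $|P_s|$ is decreasing in $u_i$. So for every $t>0$, with $0/0=0$,
\[
\E\Bigl[\frac{\ind\{i\in P_s,\ u_i\le t\}}{|P_s|}\Bigr]\le\frac tv\,\E\Bigl[\frac{\ind\{i\in P_s\}}{|P_s|}\Bigr].
\]
Summing over $i$, the expected fraction of $P_s$ with $u_i\le t$ is at most $t/v$.

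Set $A=4h$, $t=2AC\ell$ and $\epsilon=v/(2A)$. We may assume $t\le v$, since otherwise $\ell$ exceeds a constant. By \eqref{eq:avg}, the preceding paragraph and Markov's inequality, each of the following $3h$ statements fails with probability at most $1/A$:
\begin{enumerate}[label=(\roman*)]
\item the average of $u_i$ over $S_s$ is at most $t/2$;
\item the fraction of $P_s$ with $u_i\le t$ is at most $At/v$;
\item the fraction of $P_s$ with $u_i\le\epsilon$ is at most $1/2$.
\end{enumerate}
Since $\epsilon\le1/8$, there is a realization at which all of them hold and $u_N>\epsilon$. Fix it.

Let $D_s$ be the number of $i\in S_s$ with $u_i>\epsilon$. By (i), $|S_s|\ge2\epsilon D_s/t$, and at least half of $S_s$ has $u_i\le t$. That half lies in $P_s$, so (ii) gives
\[
|P_s|\ge\frac{v|S_s|}{2At}\ge2\Bigl(\frac{\epsilon}{t}\Bigr)^2D_s .
\]
The default gives $D_1\ge1$. By (iii) and \eqref{eq:pool}, $D_{s+1}\ge|P_s|/2$. Hence $N\ge|P_h|\ge(\epsilon/t)^{2h}$, that is,
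\[
\ell\ge\frac{\epsilon}{2AC}\,N^{-1/(2h)} .
\]

Stochastic dominance was used only to compare $p^s_{-i}$ with $p^{s+1}_{-i}$ in \eqref{eq:pool}. A cutoff mechanism does not need this comparison. For such a mechanism we may therefore use one state for each of the $m$ values of $\beta_\theta$.

\medskip
\emph{Upper bound.} Let $k(\theta)\le h$ be the length of the longest chain, as in the definition of height, that ends at $\theta$. Put
\[
\delta=N^{-1/(2h)},\qquad n_\theta=\min\{N-1,\lceil\delta^{-2k(\theta)}\rceil\}.
\]
Choose $\epsilon>0$ such that whenever $\theta'\not\preceq\theta$, some $z$ satisfies $\Prob_{\theta'}(p_1\ge z)>\Prob_\theta(p_1\ge z)+2\epsilon$. Say that $p$ \emph{passes the test for} $\theta'$ if
\[
\frac1N\,|\{j:p_j\ge z\}|\ge\Prob_{\theta'}(p_1\ge z)-\epsilon\qquad\text{for all }z .
\]
Put $i<N$ on the table if there is a state $\theta'$ such that $p$ passes the test for $\theta'$, $i\le n_{\theta'}$ and $p_i\ge\beta_{\theta'}-\delta$. Together with the default, this defines an increasing table.

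Fix the true state $\theta$ and write $k=k(\theta)$. By the Dvoretzky--Kiefer--Wolfowitz inequality \cite{Massart}, the empirical distribution function is uniformly within $\epsilon$ of the true one, except with probability at most $2e^{-2N\epsilon^2}$. When it is, the tests passed are exactly those for $\theta'\preceq\theta$. A project on the table with shortfall above $\delta$ is then either the default or admitted through some $\theta'\preceq\theta$ with $\beta_{\theta'}<\beta_\theta$. Such a state has $k(\theta')\le k-1$. So there are at most $3\delta^{-2(k-1)}$ of these projects.

On the same event, the table has at least $1+X$ members, where $X$ counts the $i\le n_\theta$ with $x_i\le\delta$. The variable $X$ is binomial with mean of order $\delta^{1-2k}$, and $\E[1/(1+X)]\le1/\E[X]$. By Lemma \ref{lem:choice},
\[
\ell(\theta)\le\delta+O\bigl(\delta^{-2(k-1)}\delta^{2k-1}\bigr)+O\bigl(e^{-2N\epsilon^2}\bigr)=O(\delta).
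\]

For cutoffs, drop the tests, let $k(\theta)$ be the rank of $\beta_\theta$ from below among the $m$ values, and set $\delta=N^{-1/(2m)}$. For large $N$, no project is admitted through a state with $\beta_{\theta'}>\beta_\theta$, so the same estimate applies.
\end{proof}

In the remaining proofs, $\phi$ is the density of $x_i$, $\mu_t=\E[x_i\mid x_i\le t]$ and $L=\log N$. We write $\theta-x$ for the vector with coordinates $\theta-x_i$. For a deterministic mechanism, $S_\theta=f(\theta-x)$ and $K_\theta=|S_\theta|$. We let $\lambda_\theta=\sum_{i\in S_\theta}y_ix_i$ be the expected shortfall given $x$, with $y_i$ as in Lemma \ref{lem:choice}. Thus $\ell(\theta)=\E[\lambda_\theta]$.

\begin{proof}[Proof of Theorem \ref{thm:shock}(a)]
Fix $\eta\in(0,1)$. Choose $\delta_1\in(0,1)$ such that $(1-\eta)b(z)\le1$ and $(1-\eta)\phi(z)\le\phi(z')$ for all $z,z'\in[0,\delta_1]$. Put $\delta=\delta_1/\max b$ and $w(z)=\min\{z,\delta\}$. Then
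\begin{equation}\label{eq:w}
z/b(z)\ge(1-\eta)w(z)\qquad\text{for all }z\in[0,1].
\end{equation}
Let $W_\theta=\sum_{i\in S_\theta}w(x_i)$. Call $i\in S_\theta$ \emph{marginal} if it would leave the table were $x_i$ changed to $\delta$. Let $J_\theta$ be the number of marginal projects. The default is never marginal.

\medskip
\emph{Step 1: the growth of $W_\theta$.} We show that
\begin{equation}\label{eq:growth}
(1-\eta)\int_\R\E\Bigl[\frac{J_\theta}{W_\theta}\Bigr]d\theta\le\log N-\E[\log w(x_N)].
\end{equation}
The last expectation is finite because $\phi$ is bounded.

Fix $x$ with $x_N>0$. The table $S_\theta$ increases with $\theta\in\R$. Define
\[
T_i=\inf\{\theta:i\in S_\theta\}\in[-\infty,\infty],\qquad V_i=\sum_{j\ne i:\ T_j\le T_i}w(x_j).
\]
Start with the projects that have $T_i=-\infty$, which include the default. Add those with finite $T_i$ one at a time, in increasing order of $T_i$. Adding $i$ multiplies the total weight by at least $1+w(x_i)/V_i$. The total starts at $w(x_N)$ or more and ends at $N$ or less. Hence
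\begin{equation}\label{eq:tele}
\sum_{i:\ T_i\text{ finite}}\log\Bigl(1+\frac{w(x_i)}{V_i}\Bigr)\le\log N-\log w(x_N).
\end{equation}

Now fix $i<N$ and $x_{-i}$. Write $T(z)$ and $V(z)$ for the values of $T_i$ and $V_i$ when $x_i=z$. Raising $\theta$ and $x_i$ by the same amount leaves $p_i$ unchanged and raises the other profits. So monotonicity of $f$ gives
\[
T(z)\le T(z')\le T(z)+z'-z\qquad\text{for }z\le z' .
\]
If $T$ is infinite somewhere, it is constant and $i$ is never marginal. Otherwise $T$ is increasing and $1$-Lipschitz. In that case let
\[
\chi(\theta)=\E\Bigl[\frac{\ind\{i\text{ is marginal at }\theta\}}{W_\theta}\Bigm|x_{-i}\Bigr].
\]
This vanishes outside $[T(0),T(\delta)]$.

For all but countably many $\theta$ in that interval, there is a unique $t$ with $T(t)=\theta$, and $t\in(0,\delta)$. If $x_i>t$, project $i$ is not in $S_\theta$. If $x_i=z<t$, then $i$ and all the projects counted in $V(t)$ are on the table in every state above $\theta$. So the right limit $W_{\theta+}$ is at least $z+V(t)$. For each $z$, we have $W_{\theta+}=W_\theta$ for all but finitely many $\theta$. By Fubini's theorem, for almost every $\theta$ in the interval,
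\[
\chi(\theta)\le\int_0^t\frac{\phi(z)}{z+V(t)}\,dz\le\frac{\phi(t)}{1-\eta}\log\Bigl(1+\frac{t}{V(t)}\Bigr).
\]
Substitute $\theta=T(t)$ and use $0\le T'\le1$. This gives
\[
(1-\eta)\int_\R\chi(\theta)\,d\theta\le\int_0^\delta\phi(t)\log\Bigl(1+\frac t{V(t)}\Bigr)dt\le\E\Bigl[\log\Bigl(1+\frac{w(x_i)}{V_i}\Bigr)\Bigm|x_{-i}\Bigr].
\]
Integrate over those $x_{-i}$ for which $T$ is finite, sum over $i$, and apply \eqref{eq:tele}. We obtain \eqref{eq:growth}.

\medskip
\emph{Step 2: when the loss is small, most projects on the table are marginal.} Fix $\theta$ and drop it from the notation. Fix $i$ and a value of $x_{-i}$ at which $i$ is on the table when $x_i=\delta$. Then $i$ is on the table for $x_i$ in an interval from $0$ to some $t\ge\delta$. Since $1/K$ is increasing in $x_i$, the covariance inequality on this interval gives
\[
\E\Bigl[\frac{x_i\,\ind\{i\in S\}}{K}\Bigm|x_{-i}\Bigr]\ge\mu_\delta\,\E\Bigl[\frac{\ind\{i\in S\}}{K}\Bigm|x_{-i}\Bigr].
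\]
Integrate over these $x_{-i}$ and sum over $i$. With Lemma \ref{lem:choice}, we get
\begin{equation}\label{eq:marginal}
\mu_\delta\,\E\Bigl[1-\frac JK\Bigr]\le\E\Bigl[\frac1K\sum_{i\in S}x_i\Bigr]\le B\ell .
\end{equation}

\medskip
\emph{Step 3: comparison with the loss.} By Lemma \ref{lem:choice} and \eqref{eq:w}, $\lambda\ge(1-\eta)ZW$. By Markov's inequality and the same lemma,
\[
1-\frac\lambda\delta\le\sum_{i\in S:\ x_i\le\delta}y_i\le\frac{ZK}{1-\eta}.
\]
Combining the two,
\[
\frac{J\lambda}{W}\ge(1-\eta)^2\xi,\qquad\text{where }\xi=\frac JK\max\Bigl\{1-\frac\lambda\delta,\,0\Bigr\}\in[0,1].
\]
By \eqref{eq:marginal}, $\E[\xi]\ge1-C\ell$ with $C=1/\delta+B/\mu_\delta$. The Cauchy--Schwarz inequality now gives
\[
\ell\cdot\E\Bigl[\frac JW\Bigr]\ge(1-\eta)^2\bigl(\E\sqrt\xi\bigr)^2\ge(1-\eta)^2(\E\xi)^2\ge(1-\eta)^2(1-2C\ell).
\]
Thus $1/\ell\le(1-\eta)^{-2}\,\E[J/W]+2C$. Integrating over $I$ and using \eqref{eq:growth},
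\[
\int_I\frac{d\theta}{\ell(\theta)}\le\frac{\log N-\E[\log w(x_N)]}{(1-\eta)^3}+2C(\theta_1-\theta_0).
\]
The right side does not depend on the mechanism, and $\eta$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:shock}(b)]
Use the ladder \eqref{eq:ladder}, and note that $\gamma\le\kappa\le1-\gamma$ on $I$. For $c\le\theta_1$, exactly $\lfloor N^{\kappa(c)}\rfloor$ of the cutoffs are at most $c$. So for every bounded measurable function $\zeta$ and every $\theta\in I$,
\[
\E\sum_{j\in S_\theta}\zeta(x_j)=\int_0^1\zeta(z)N^{\kappa(\theta-z)}\phi(z)\,dz+O(1).
\]
Substitute $z=u/L$. The ratio $N^{\kappa(\theta-u/L)}/N^{\kappa(\theta)}$ is at most $e^{-u\min\rho}$. It converges to $e^{-\rho(\theta)u}$, uniformly in $\theta$ and in bounded $u$. Therefore, uniformly in $\theta\in I$,
\[
\E\sum_{j\in S_\theta}\frac1{b(x_j)}=(1+o(1))\frac{\phi(0)N^{\kappa(\theta)}}{\rho(\theta)L},\qquad
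\E\sum_{j\in S_\theta}x_jb(x_j)=(1+o(1))\frac{\phi(0)N^{\kappa(\theta)}}{(\rho(\theta)L)^2}.
\]
By Lemma \ref{lem:choice},
\[
\lambda_\theta\le\frac{\sum_{j\in S_\theta}x_jb(x_j)}{\sum_{j\in S_\theta}1/b(x_j)} .
\]
The denominator is a sum of $N$ independent variables with values in $[0,1]$, and its mean exceeds $N^{\gamma/2}$ for large $N$. By Chebyshev's inequality, it is at least $1-1/L$ times its mean, except with probability at most $L^2N^{-\gamma/2}=o(1/L)$. Since $\lambda_\theta\le1$ always, the bound on $\ell(\theta)$ follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:shock}(c)]
Choose $s\in(0,1)$ and an interval $I'$ of positive length such that $g$ is bounded away from zero on $I'$ and on $I'+s$. Consider the event that
\begin{itemize}
\item $x_N>s$;
\item consecutive order statistics of $x_1,\dots,x_{N-1}$ differ by at most $s$;
\item some shortfalls are at most $s$, and their average is at least $\mu_s/2$.
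\end{itemize}
Its probability tends to $\Prob(x_N>s)>0$. Work on this event and fix $\theta\in I'$.

If $S_\theta=\{N\}$, then $\lambda_\theta>s$. Otherwise some $i<N$ lies in $S_\theta$. Take any $j<N$ with $x_j\le s$. Its profit in state $\theta+s$ is at least $\theta$, and so at least the profit of $i$ in state $\theta$. Now delete $x_j$ from the list $x_1,\dots,x_{N-1}$ and sort the rest, and separately do the same with $x_i$. The two sorted lists differ by at most $s$ in each position. Hence some permutation of the non-default projects moves $j$ to position $i$ and turns $\theta+s-x$ into a vector that dominates $\theta-x$. By symmetry and monotonicity, $j\in S_{\theta+s}$.

So $S_{\theta+s}$ contains every project with shortfall at most $s$, and its average shortfall is at least $\mu_s/2$. By Lemma \ref{lem:choice}, in both cases $\lambda_\theta+\lambda_{\theta+s}\ge\mu_s/(2B)$. Take expectations and integrate over $\theta\in I'$.
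\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lottery}]
We prove the analogues of parts (a) and (b) of Theorem \ref{thm:shock}, with $2\log N$ in place of $\log N$. The formula then follows in the same way.

\medskip
\emph{Lower bound.} We use only that $y(p)$ is a probability vector and that $R$ and $y$ have the properties in Lemma \ref{lem:rent}. These properties survive convolution with a smooth, compactly supported probability density. As its support shrinks to the origin, the corresponding losses converge to $\ell(\theta)$ for each $\theta$. By Fatou's lemma, it is enough to bound $\int_I1/\ell$ when $R$ and $y$ are smooth.

Fix $\eta\in(0,1)$ and choose $\delta\in(0,1)$ such that $(1-\eta)\phi(z)\le\phi(z')$ for $z,z'\in[0,\delta]$. For fixed $\theta$, define
\[
q(z)=\sum_i\E[y_i(\theta-x)\mid x_i=z],\qquad Q(z)=\sum_i\E[R(\theta-x)\mid x_i=z].
\]
The shortfall of the selected project has density $q\phi$. Both $Q$ and $Q-q$ are decreasing. The function $r(\theta)=\E[R(\theta-x)]$ satisfies
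\[
r'(\theta)=-\int_0^1\phi\,Q'\ge\bigl(Q(0)-Q(\delta)\bigr)\min_{[0,\delta]}\phi .
\]
Since $\int q\phi=1$, some $z'\in[\delta/2,\delta]$ has $q(z')\le2/(\delta\min\phi)$. For $z\le\delta/2$,
\[
q(z)\le q(z')+Q(z)-Q(z')\le q(z')+Q(0)-Q(\delta).
\]
So on $[0,\delta/2]$, the density $q\phi$ is at most
\[
M=\frac{r'(\theta)}{1-\eta}+C,\qquad\text{where }C=\frac{2\max\phi}{\delta\min\phi}.
\]
As $1/M\le\delta/2$, it follows that $\ell(\theta)\ge\int_0^{1/M}(1-Mz)\,dz=1/(2M)$. Therefore
\[
\int_I\frac{d\theta}{\ell(\theta)}\le\frac{2(H_N-1)}{1-\eta}+2C(\theta_1-\theta_0).
\]

\medskip
\emph{Upper bound.} Take $\rho$, $\gamma$ and $\kappa$ as in \eqref{eq:ladder}, and let $k=\lceil L^6\rceil$. Call the multiples of $L^{-2}$ in $[\theta_0-1,\theta_1]$ \emph{levels}. Project $j$ \emph{qualifies at level} $c$ if $j\le N^{\kappa(c)}$ and its reported profit is at least $c$. The menu consists of the default and of every uniform lottery over $k$ projects that qualify at a common level. The mechanism selects the agent's favorite item from this menu. The menu increases with the reported profits, so the mechanism is truthful.

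Fix $\theta\in I$. All the estimates below are uniform in $\theta$. Let $X_c$ be the number of projects that qualify at level $c$. It is zero almost surely for $c\ge\theta$. For $c<\theta$, put $u=\rho(\theta)L(\theta-c)$. The estimates in the proof of Theorem \ref{thm:shock}(b) give, uniformly in $c$,
\[
\E[X_c]=\lfloor N^{\kappa(c)}\rfloor\,\Prob(x_1\le\theta-c)=\frac{\phi(0)N^{\kappa(\theta)}}{\rho(\theta)L}\bigl(ue^{-u}+o(1)\bigr).
\]
Let the level $\hat c$ maximize $\E[X_c]$, and let $n$ be the maximum. The spacing of the levels in $u$ tends to zero, and $ue^{-u}$ has its unique maximum at $u=1$. So $n\ge N^{\gamma/2}$ for large $N$, and
\begin{equation}\label{eq:peak}
\E[X_c]\ge(1-o(1))\,n\quad\text{implies}\quad\theta-c=\frac{1+o(1)}{\rho(\theta)L}.
\end{equation}

Suppose that $X_c\ge k$. The agent's best lottery at level $c$ is over his $k$ favorite qualifying projects. The $j$th largest of $X$ standard exponentials is distributed, jointly in $j$, as $\sum_{l=j}^XE_l/l$ with i.i.d.\ standard exponential $E_l$ \cite{Renyi}. So, given $X_c$, the value of this lottery to him has mean $1+H_{X_c}-H_k$ and variance at most $2/k$. Given $a$ and the set of qualifying projects, the $k$ shortfalls in the lottery are i.i.d., with mean $\mu_{\theta-c}$ and variance at most $(\theta-c)^2$.

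Apply Chebyshev's inequality and a union bound over the $O(L^2)$ levels. With probability $1-O(L^{-2})$, all of the following hold:
\begin{itemize}
\item $|X_c-\E[X_c]|\le n/L$ at every level;
\item at every level with $X_c\ge k$, the value of the best lottery is within $1/L$ of $1+H_{X_c}-H_k$, and its average shortfall is at most $\mu_{\theta-c}+(\theta-c)/L$;
\item $a_N\le\gamma L/3$, which fails with probability $N^{-\gamma/3}$.
\end{itemize}
On this event, for large $N$, the agent prefers the best lottery at $\hat c$ to the default. The level $c$ that he chooses therefore satisfies $H_{X_c}\ge H_{X_{\hat c}}-2/L$. Hence $X_c\ge(1-o(1))n$, and so $\E[X_c]\ge(1-o(1))n$. By \eqref{eq:peak}, and because $\mu_t/t\to1/2$ as $t\to0$, his lottery has average shortfall at most $(1+o(1))/(2\rho(\theta)L)$. The complementary event contributes $O(L^{-2})$. Thus
\[
\ell(\theta)\le\frac{1+o(1)}{2\rho(\theta)\log N}.\qedhere
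\]
\end{proof}

\end{document}
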